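# Optimal Rates for Stochastic Bilevel Optimization under Partial High-Order Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many stochastic gradients are needed to find an $\epsilon$-stationary point of a nonconvex–strongly-convex bilevel problem. Chen et al. (2026) proved an $\tilde{\mathcal O}(p\epsilon^{-4-2/p})$ bound under $p$th-order smoothness in the lower-level variable $y$, and later work showed that this exponent is tight on their class. All these results require the same order of smoothness from both blocks of the lower-level gradient. We show that this requirement is unnecessary. If $\nabla_x g$ is $p$th-order smooth in $y$ and $\nabla_y g$ is $r$th-order smooth in $y$, then the optimal complexity is

$$
\Theta\big(\epsilon^{-4-2/\bar p}+\epsilon^{-3-3/r}\big),\qquad \bar p=\max\{p,(r+1)/2\},
$$

with constants independent of $p$ and $r$. In particular, $r=3$ suffices for the rate $\epsilon^{-4-2/p}$ at every $p$. For proximal coupling, as in meta-learning, the best known bound improves from $\epsilon^{-14/3}$ to $\epsilon^{-4}$ when $r=3$, and from $\epsilon^{-5}$ to $\epsilon^{-9/2}$ when $r=2$. Our method uses only unbiased gradients with bounded variance, and our lower bound holds for all randomized algorithms.

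## 1 Introduction

Meta-learning (Rajeswaran et al., 2019) and hyper-parameter tuning both optimize the outcome of an inner training procedure. They lead to the bilevel problem

$$
\min_{x\in\mathbb R^{d_x}}\varphi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y). \tag{1}
$$

We take $f$ smooth and possibly nonconvex, and $g$ smooth and strongly convex in $y$. With $J=\nabla^2_{xy}g$ and $H=\nabla^2_{yy}g$, the hyper-gradient is

$$
\nabla\varphi(x)=\Psi(x,y^*(x)),\qquad \Psi:=\nabla_xf-JH^{-1}\nabla_yf. \tag{2}
$$

A fully first-order method must make (2) small using only stochastic first-order oracle (SFO) calls to $f$ and $g$.

Kwon et al. (2023) did so with $\tilde{\mathcal O}(\epsilon^{-7})$ calls. Kwon et al. (2024) and Chen et al. (2025) reduced this to $\tilde{\mathcal O}(\epsilon^{-6})$. Our starting point is the main theorem of Chen et al. (2026): their method F²SA-$p$ needs $\tilde{\mathcal O}(p\kappa^{9+2/p}\epsilon^{-4-2/p})$ calls when the problem is $p$th-order smooth in $y$ and has condition number $\kappa$.

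The exponent $4+2/p$ cannot be lowered on that class. Gu et al. (2026) proved this for $p=1$, and Pan and Yang (2026) and Wu et al. (2026) proved it for all $p$. The last two papers also removed the logarithm from the upper bound.

The hypothesis of the theorem, however, combines two conditions. One concerns the *coupling gradient* $\nabla_xg$ and is used to estimate products with $J$. The other concerns the *inner gradient* $\nabla_yg$ and is used to estimate products with $H$. If these have orders $p$ and $r$, the existing theorems apply with order $\min\{p,r\}$, so the rougher block sets the rate.

In this work we determine the optimal rate for every pair $(p,r)$. Theorem 3.1 gives a method with complexity

$$
\mathcal O\big(\epsilon^{-4-2/\bar p}+\epsilon^{-3-3/r}\big),\qquad \bar p:=\max\{p,(r+1)/2\}, \tag{3}
$$

and Theorem 4.1 gives a matching lower bound. Thus the rate of F²SA-$p$ remains attainable when the order of the inner gradient is lowered from $p$ to $\min\{p,3\}$. The bound (3) is polynomially smaller than $\epsilon^{-4-2/\min\{p,r\}}$ whenever $2\le r<p$, and whenever $p$ is finite and $r\ge2p$. Table 1 lists some cases.

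The main idea is to avoid recomputing products with $H$. We freeze $x$ at an anchor and track the product at the anchor recursively. The correction for moving $x$ away from the anchor is an integral of $J$, so it has the smoothness of the coupling even when $H$ is rough.

**Open problems.** Our lower bound does not capture the dependence on $\kappa$. For $p=r=1$, the leading term $\kappa^{11}\epsilon^{-6}$ of our upper bound is optimal up to logarithms by Zhang et al. (2026). We make no such claim for other pairs.

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p=\infty$ |
|---|---|---|---|---|---|
| $r=1$ | 6 | 6 | 6 | 6 | 6 |
| $r=2$ | **16/3** (6) | 5 | **14/3** (5) | **9/2** (5) | **9/2** (5) |
| $r=3$ | **5** (6) | 5 | 14/3 | **9/2** (14/3) | **4** (14/3) |
| $r=\infty$ | **4** (6) | **4** (5) | **4** (14/3) | **4** (9/2) | 4 |

*Table 1: The optimal exponent of $1/\epsilon$. Bold entries improve the exponent given by earlier theorems, which is shown in parentheses.*

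**Notations.** Norms are Euclidean or operator norms, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We write $A\lesssim B$ or $A\le CB$ for an inequality with an absolute constant $C$, which may change between lines. Such constants never depend on $p$, $r$ or the dimensions. We set $1/\infty=0$ and $\hat u=u/\|u\|$, with $\hat 0=0$.

## 2 Preliminaries

**Definition 2.1.** A random point $x_{\rm out}$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\varphi(x_{\rm out})\|\le\epsilon$.

### 2.1 Problem Setup

The first two assumptions are the usual ones for fully first-order methods.

**Assumption 2.1.** An SFO call at $(x,y)$ returns $F=(F_x,F_y)$ and $G=(G_x,G_y)$. Conditionally on the past, their means are $\nabla f(x,y)$ and $\nabla g(x,y)$, and each has variance at most $\sigma^2$.

**Assumption 2.2.** For constants $0<\mu\le L$, with $\kappa:=L/\mu$:

1. $g(x,\cdot)$ is $\mu$-strongly convex and $f(x,\cdot)$ is $L$-Lipschitz.
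2. $\nabla f$, $\nabla g$, $J$ and $H$ are $L$-Lipschitz jointly in $(x,y)$.
3. The starting pair $(x_0,y_{\rm in})$ satisfies $\varphi(x_0)-\inf\varphi\le\Delta$ and $\|y_{\rm in}-y^*(x_0)\|\le R$.

The third gives each block of $\nabla g$ its own order.

**Assumption 2.3 (Partial high-order smoothness).** Let $p,r\in\mathbb N_+\cup\{\infty\}$. For every $x$:

1. $\partial_y^p\nabla_xg(x,\cdot)$ is $L$-Lipschitz.
2. $\partial_y^r\nabla_yg(x,\cdot)$ is $L$-Lipschitz.

An infinite order means that the condition holds at every finite order.

**Definition 2.2.** The class $\mathcal F_{p,r}$ consists of all instances, in any finite dimensions, that satisfy Assumptions 2.2 and 2.3.

Assumption 2.3 adds nothing when $p=r=1$. If $g(x,y)=g_0(y)+g_1(x,y)$, then the order $p$ depends only on $g_1$.

**Example 2.1 (Proximal coupling).** Implicit meta-learning uses $g(x,y)=g_0(y)+\frac\lambda2\|y-x\|^2$, where $g_0$ is a training loss. The coupling gradient is affine, so $p=\infty$. The second condition asks that the $(r+1)$th derivative of $g_0$ be Lipschitz.

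### 2.2 Comparison to Previous Works

**Equal orders of smoothness.** The $p$th-order class of Chen et al. (2026) is contained in $\mathcal F_{p,p}$, with $L$ the largest of their constants $L_0,\dots,L_{p+1}$. Pan and Yang (2026) showed that high-order conditions on $f$ can be dropped. Wu et al. (2026) obtained tight bounds uniformly in the order, including for analytic classes. All three papers impose one order on the whole of $\nabla g$.

**Finite differences for the linear system.** Yang et al. (2023) solve the linear system in (2) with a projected iterate and differences of gradients. Pan and Yang (2026) and Wu et al. (2026) use high-order versions of this design. We adopt the same architecture and change how products with $H$ are obtained.

**Variance reduction.** Recursive estimators usually require mean-squared smoothness and repeated use of one sample (Fang et al., 2018). Arjevani et al. (2020) instead integrate stochastic Hessian-vector products along the path of the iterates. Our recursion applies their idea one derivative higher, and it builds each increment from four independent noisy gradients.

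## 3 The ATFD Method

We call our method *anchored two-bandwidth finite differences* (ATFD). Dividing $f,g,F,G$ and $\mu,\sigma,\Delta,\epsilon$ by $L$, we describe it for $L=1$, so that $\mu=1/\kappa$.

### 3.1 Hyper-Gradient Approximation with Two Bandwidths

Let $u$ solve $Hu=\mu\nabla_yf$. Then $\|u\|\le1$ and $\Psi=\nabla_xf-\kappa Ju$.

We estimate $Ju$ and $Hu$ by randomized kernel differences, as in Polyak and Tsybakov (1990), with a flat-top kernel (Politis and Romano, 1999). Fix a real, even Schwartz function $W$ whose Fourier transform $\widetilde W$ is compactly supported, takes values in $[0,1]$, and equals $1$ on $[-2,2]$. The following inequality is of classical Jackson type. We prove it in Appendix A because we need a constant that does not depend on the order.

**Lemma 3.1.** Let $\phi:\mathbb R\to\mathbb R^d$ be Lipschitz and let $q\ge0$ be an integer. Suppose $\|\phi^{(q)}\|_\infty\le M$, which for $q\ge1$ means that $\phi^{(q-1)}$ is $M$-Lipschitz. Then for every $h>0$,

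$$
\Big\|\int W(s)\phi(hs)\,ds-\phi(0)\Big\|\lesssim Mh^q .
$$

Draw $s$ with density $|W'|/\|W'\|_1$ and set $w=-\|W'\|_1\operatorname{sign}W'(s)$. For a Lipschitz function $\psi$, integration by parts gives

$$
\mathbb E\Big[w\,\frac{\psi(hs)-\psi(-hs)}{2h}\Big]=\int W(s)\psi'(hs)\,ds. \tag{4}
$$

Let $(s',w')$ be an independent copy of $(s,w)$, and let $\tau$ be independent and uniform on $[0,1]$. Define

$$
D^h(x,y;u)=\frac{w\|u\|}{2h}\big[G(x,y+hs\hat u)-G(x,y-hs\hat u)\big],
$$

$$
Q^\ell(x,y;u,d)=\frac{ww'\|u\|\|d\|}{4\ell^2}\sum_{i,j\in\{\pm1\}}ij\,G_y\big(x,\,y+\tau d+i\ell s\hat u+j\ell s'\hat d\big).
$$

Every occurrence of $G$ is a fresh call. The blocks $D_x^h$ and $D_y^h$ estimate $Ju$ and $Hu$. The vector $Q^\ell$ estimates the increment $[H(x,y+d)-H(x,y)]u$.

A rough $H$ forces a narrow bandwidth, and a narrow bandwidth amplifies noise. To limit this cost, fix an anchor $\bar x$ and write

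$$
H(x,y)u=H(\bar x,y)u+[H(x,y)-H(\bar x,y)]u. \tag{5}
$$

We estimate the first term with a narrow bandwidth $\ell$ once per epoch, and update it with $Q^\ell$ within the epoch. For the second term we use the identity

$$
\nabla_yg(x,y)-\nabla_yg(\bar x,y)=\int_0^1J(\bar x+\tau(x-\bar x),y)^\top(x-\bar x)\,d\tau. \tag{6}
$$

Its right side involves only $J$. Hence the second term of (5) can be estimated with the same wide bandwidth $h$ as $Ju$.

### 3.2 The Proposed Algorithm

Write $\operatorname{Avg}_n$ for the average of $n$ fresh copies of an estimator. We use two subroutines.

- $\operatorname{SGD}(x,y,n)$ takes $n$ steps $y\leftarrow y-\gamma_yG_y(x,y)$ and returns the last iterate.
- $\operatorname{Solve}(x,y,\rho,n)$ starts at $d^0=0$, iterates $d^{k+1}=d^k-\gamma_u(D_y^\ell(x,y;d^k)-\rho)$, and returns $\frac1n\sum_{k<n}d^k$. This is averaged stochastic approximation (Polyak and Juditsky, 1992) for the system $H(x,y)d=\rho$.

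**Algorithm 1: ATFD$(x_0,y_{\rm in})$**

Initialize

$$
y_{-1}=\operatorname{SGD}(x_0,y_{\rm in},K_0),\qquad
\tilde u_{-1}=\operatorname{Solve}\big(x_0,y_{-1},\mu\operatorname{Avg}_SF_y(x_0,y_{-1}),mK\big),
$$

and $u_{-1}=\tilde u_{-1}/\max\{1,\|\tilde u_{-1}\|\}$. For $t=0,\dots,T-1$:

1. Set $y_t=\operatorname{SGD}(x_t,y_{t-1},K)$.
2. If $m$ divides $t$, set $\bar x=x_t$ and $a_t=\operatorname{Avg}_{mS}D_y^\ell(\bar x,y_t;u_{t-1})$. Otherwise set
$$a_t=a_{t-1}^++\operatorname{Avg}_SQ^\ell(\bar x,y_{t-1};u_{t-1},y_t-y_{t-1}).$$
3. Set
$$\rho_t=\mu\operatorname{Avg}_SF_y(x_t,y_t)-a_t-\operatorname{Avg}_S\big[D_y^h(x_t,y_t;u_{t-1})-D_y^h(\bar x,y_t;u_{t-1})\big].$$
4. Set $d_t=\operatorname{Solve}(\bar x,y_t,\rho_t,K)$ and $\tilde u_t=u_{t-1}+d_t$.
5. With $\lambda_t=1/\max\{1,\|\tilde u_t\|\}$, set $u_t=\lambda_t\tilde u_t$ and $a_t^+=\lambda_t(a_t+\rho_t)$.
6. Set $\Phi_t=\operatorname{Avg}_S[F_x(x_t,y_t)-\kappa D_x^h(x_t,y_t;u_t)]$ and $x_{t+1}=x_t-\eta\hat\Phi_t$.

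Return a uniformly random point among $x_0,\dots,x_{T-1}$.

The vector $a_t$ tracks $H(\bar x,y_t)u_{t-1}$, and $\rho_t$ estimates the residual of the linear system. Step 4 makes $H(\bar x,y_t)d_t$ close to $\rho_t$, so Step 5 can update the tracker without further samples. The normalized outer step follows Chen et al. (2026).

### 3.3 Complexity Analysis

Let $c_1,c\in(0,1)$ be sufficiently small absolute constants, chosen in that order, and put $\delta=c\epsilon/\kappa^2$. In the following setting, an infinite order is replaced by $\lceil\log(1/\delta)\rceil$:

$$
\begin{gathered}
h=\min\Big\{\frac1\kappa,\ \max\big\{(\kappa\delta)^{1/p},\delta^{2/(r+1)}\big\},\ \delta^{(3-r)/(2r)}\Big\},\qquad
\ell=(\delta h^2)^{1/3},\qquad m=\Big\lfloor\frac\ell\delta\Big\rfloor,\\
\eta=\frac\delta\kappa,\qquad \gamma_y=\frac{\mu\delta^2}{\sigma^2},\qquad \gamma_u=\frac{c_1\mu\ell^2}{\sigma^2},\qquad T=\Big\lceil\frac{2\Delta}{\eta\epsilon}\Big\rceil,\\
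S=\Big\lceil\frac{\sigma^2}{h^2\delta^2}\Big\rceil,\qquad K=\Big\lceil\frac Sc\Big\rceil,\qquad
K_0=\Big\lceil\frac{2\kappa^2\sigma^2}{\delta^2}\log\Big(2+\frac R\delta\Big)\Big\rceil .
\end{gathered} \tag{7}
$$

Since $\sigma$ is only an upper bound on the noise, we may increase it so that $\sigma\ge\mu$. The next lemma, proved in Appendix B, collects the guarantees of the estimators.

**Lemma 3.2.** Consider an instance of $\mathcal F_{p,r}$ with $L=1$, $\epsilon\le1$ and $\sigma\ge\mu$, and use (7). Let $\|u\|\le1$.

- **(a)** $\|\operatorname{Avg}_SD_x^h(x,y;u)-J(x,y)u\|_{L^2}\lesssim\kappa\delta$.
- **(b)** For every $v$, the estimator $D_y^\ell(x,y;v)$ of $H(x,y)v$ has bias $\lesssim\delta\|v\|$ and variance $\lesssim\sigma^2\|v\|^2/\ell^2$. Moreover, $\|\operatorname{Avg}_{mS}D_y^\ell(x,y;u)-H(x,y)u\|_{L^2}\lesssim\delta$.
- **(c)** If $\|x-\bar x\|\le\ell/\kappa$, then $\operatorname{Avg}_S[D_y^h(x,y;u)-D_y^h(\bar x,y;u)]$ estimates $[H(x,y)-H(\bar x,y)]u$ with $L^2$ error $\lesssim\delta$.
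- **(d)** For every $d$, the estimator $\operatorname{Avg}_SQ^\ell(x,y;u,d)$ of $[H(x,y+d)-H(x,y)]u$ has bias $\lesssim\|d\|/m$ and variance $\lesssim\|d\|^2/m$.

The variable $y$ moves by about $\delta$ per iteration. By part (d), a whole epoch of $m$ updates therefore adds only $\mathcal O(\delta)$ error. This leads to our main result, stated for general $L$ and proved in Appendix C.

**Theorem 3.1 (Main theorem).** Let $p,r\in\mathbb N_+\cup\{\infty\}$, $\sigma\ge\mu$ and $0<\epsilon\le\min\{L,\Delta\}$. For every instance of $\mathcal F_{p,r}$ and every oracle satisfying Assumption 2.1, Algorithm 1 with (7) returns an $\epsilon$-stationary point. Its number of SFO calls is at most an absolute constant times

$$
\frac{\Delta L\sigma^2}{\epsilon^4}\big(\kappa^7\Gamma^2+\kappa^9\big)
+\frac{\Delta\sigma^2\kappa^5}{\epsilon^3}\Big(\frac{\kappa^2L}{\epsilon}\Big)^{3/r}
+\frac{\kappa^6\sigma^2}{\epsilon^2}\log\Big(2+\frac{\kappa^2LR}{\epsilon}\Big),
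$$

where $\Gamma=\min\{(\kappa L/\epsilon)^{1/p},\,(\kappa^2L/\epsilon)^{2/(r+1)}\}$. For fixed $L,\mu,\sigma,\Delta,R$, this is the bound (3), uniformly in $p$ and $r$.

**Remark 3.1 (Equal orders).** For $r=p$, the cost apart from initialization is

$$
\mathcal O\big(\kappa^{7+2/p}\epsilon^{-4-2/p}+\kappa^{5+6/p}\epsilon^{-3-3/p}+\kappa^9\epsilon^{-4}\big).
$$

Each term is at most the $\kappa^{9+2/p}\epsilon^{-4-2/p}$ of Chen et al. (2026). For finite $p\ge2$, the leading term in $\epsilon$ is smaller by a factor $\kappa^2$.

**Remark 3.2 (Smooth coupling).** For $r\ge3$ the second term of (3) is at most $\epsilon^{-4}$. In Example 2.1, a Lipschitz fourth derivative of the loss thus gives the single-level rate $\mathcal O(\epsilon^{-4})$. The earlier theorems reach this rate only when the order grows with $1/\epsilon$.

**Remark 3.3 (No extra assumption on the coupling).** For $p=1$ the rate is $\epsilon^{-4-4/(r+1)}$. This gain comes from interpolation. The bias of $D_x^h$ is the $x$-gradient of a function that is both uniformly small and smooth.

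## 4 A Matching Lower Bound

We consider arbitrary randomized algorithms. Each query and the output may be any measurable function of a random seed and the earlier replies.

**The construction.** Appendix D builds two functions $\mathcal A$ and $\mathcal B$ whose sum is a hard nonconvex chain. The function $\mathcal A$ reveals no new link of the chain. The function $\mathcal B$ can reveal one, but it is bounded together with its first four derivatives. For $0<a\le\ell\le h\le1$ and a scalar $z$, put

$$
f=a\ell\,\mathcal A(x/\ell)+z,\qquad V(v,z)=a\ell h\sin(z/h)\,\mathcal B(v/\ell).
$$

Here $\ell$ and $h$ are parameters of the instance and are not given by (7). We use two lower-level functions:

$$
\begin{aligned}
&\text{(I)}&& y=z, && g=\tfrac12z^2-V(x,z), && \ell=a,\quad h=a^{1/\bar p};\\
&\text{(II)}&& y=(v,z), && g=\tfrac12\|v-x\|^2+\tfrac12z^2-V(v,z), && \ell=h=a^{1/r}.
\end{aligned} \tag{8}
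$$

**Theorem 4.1 (Lower bound).** There are absolute constants $\kappa_0,c_0>0$ with the following property. Let $p,r\in\mathbb N_+\cup\{\infty\}$, $\kappa\ge\kappa_0$, $R\ge0$ and $0<\epsilon\le c_0\min\{L,\Delta,\sigma\}$. Suppose a randomized algorithm makes at most

$$
c_0\,\frac{\Delta\sigma^2}{L^3}\Big[\Big(\frac L\epsilon\Big)^{4+2/\bar p}+\Big(\frac L\epsilon\Big)^{3+3/r}\Big]
$$

SFO calls. Then its output fails to be $\epsilon$-stationary for some instance of $\mathcal F_{p,r}$ and some oracle satisfying Assumption 2.1.

Comparing exponents in the two theorems identifies the weakest orders under which the rate of F²SA-$q$ is attainable.

**Corollary 4.1.** Fix the problem constants, with $\kappa\ge\kappa_0$ and $\sigma,\Delta>0$, and let $q\in\mathbb N_+$. The complexity of $\mathcal F_{p,r}$ is $\mathcal O(\epsilon^{-4-2/q})$ if and only if

$$
r\ge\frac{3q}{q+2}\qquad\text{and}\qquad\big(p\ge q\ \text{ or }\ r\ge2q-1\big).
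$$

The first condition reads $r\ge2$ for $2\le q\le4$, and $r\ge3$ for $q\ge5$.

**Comparison to other bilevel lower bounds.** Chains, soft projection and Bernoulli oracles come from Carmon et al. (2020) and Arjevani et al. (2023). The split into $\mathcal A+\mathcal B$ and the sinusoidal coupling are due to Pan and Yang (2026) and Wu et al. (2026). Instance (I) is their construction with a different width $h$. It gives only $\epsilon^{-4}$ when $p=\infty$.

Instance (II) is the new ingredient. It copies $x$ into the lower level through a quadratic, a device also used by Dagréou et al. (2024), and hides the informative part of the chain in the inner Hessian. Its coupling is proximal, so the rates $\epsilon^{-6}$ for $r=1$ and $\epsilon^{-9/2}$ for $r=2$ are necessary even with an affine coupling gradient.

## 5 Conclusions and Future Works

We determined the optimal dependence on $\epsilon$ for every pair of smoothness orders of the two lower-level gradient blocks. The rate $\epsilon^{-4-2/p}$ is attainable with order $p$ in the coupling and order at most three in the inner gradient. The results are theoretical, and we have not tested ATFD numerically. Natural next questions are the sharp dependence on $\kappa$ for unequal orders, and whether a penalty method can attain (3).

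## Appendix A. Proof of Lemma 3.1

By rescaling and taking inner products with unit vectors, we may assume $h=1$ and $d=1$. For $q=0$ the constant $1+\|W\|_1$ works.

For $q\ge1$, let $\widetilde k_q(\omega)=(1-\widetilde W(\omega))/(\mathrm i\omega)^q$. This function vanishes on $[-2,2]$. Elsewhere, $|\widetilde k_q|+|\widetilde k_q'|\lesssim q|\omega|^{-q}$. By Cauchy–Schwarz and Plancherel, its inverse Fourier transform $k_q$ satisfies

$$
\|k_q\|_1\lesssim\Big(\int(1+s^2)|k_q(s)|^2ds\Big)^{1/2}\lesssim\|\widetilde k_q\|_2+\|\widetilde k_q'\|_2\lesssim q2^{-q}\lesssim1 .
$$

For compactly supported $\phi$ we have

$$
\phi-W*\phi=k_q*\phi^{(q)},
$$

because both sides are continuous and have the same Fourier transform.

For general $\phi$, apply this identity to $\phi_n(s)=\chi(s/n)\phi(s)$, where $\chi$ is a smooth compactly supported cutoff equal to $1$ near $0$. The function $\phi$ grows at most linearly. Since $\phi'$ and $\phi^{(q)}$ are bounded, so are the intermediate derivatives, by the Landau–Kolmogorov inequality. Hence $\phi_n^{(q)}$ is bounded uniformly in $n$ and converges to $\phi^{(q)}$ almost everywhere. Dominated convergence extends the identity to $\phi$. Evaluating it at $0$, and using that $W$ is even, proves the lemma. ∎

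## Appendix B. Proof of Lemma 3.2

Each of the three quantities in the minimum defining $h$ is at least $\delta$. Also, $\ell$ is a weighted geometric mean of $\delta$ and $h$. Thus (7) gives

$$
\begin{gathered}
\delta\le\ell\le h\le\frac1\kappa\le\sigma,\qquad \ell^r\le\delta,\qquad \kappa\ell\le(\kappa\delta)^{1/3}\le c^{1/3},\\
\frac{\ell}{2\delta}\le m\le\frac\ell\delta,\qquad
\frac{\sigma^2}{S}\le h^2\delta^2=\delta\ell^3,\qquad \frac{\sigma^2}{\ell^2mS}\le2\delta^2 .
\end{gathered} \tag{9}
$$

In addition, at least one of the following holds:

$$
\text{Case 1: } h^p\le\kappa\delta,\qquad\qquad\text{Case 2: } h^{r+1}\le\delta^2 .
$$

By (4),

$$
\mathbb ED_x^h(x,y;v)=\int W(s)J(x,y+hs\hat v)v\,ds,
$$

and the same formula holds for $D_y^h$ with $H$ in place of $J$. Since $\nabla g$ is $1$-Lipschitz, $|w|\lesssim1$ and $\mathbb Es^2\lesssim1$, we have

$$
\mathbb E\|D^h(x,y;v)\|^2\lesssim(1+\sigma^2/h^2)\|v\|^2\lesssim\sigma^2\|v\|^2/h^2 .
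$$

These statements also hold with $\ell$ in place of $h$. The centered copies in an average are martingale differences, so averaging $n$ copies divides the variance bound by $n$. The variances in (a) and (c) are therefore $\lesssim\delta^2$, and for these parts it remains to bound the biases.

**Part (a).** In Case 1, apply Lemma 3.1 with $q=p$ to $t\mapsto J(x,y+t\hat u)u$. The bias is $\lesssim h^p\le\kappa\delta$.

In Case 2, fix $y$ and $u$ and define

$$
e(x)=\int W(s)\langle\nabla_yg(x,y+hs\hat u),u\rangle\,ds-\langle\nabla_yg(x,y),u\rangle .
$$

Lemma 3.1 with $q=r+1$ gives $|e(x)|\lesssim h^{r+1}\le\delta^2$ for every $x$. The bias equals $\nabla e(x)$. This gradient is $(1+\|W\|_1)$-Lipschitz, because $J$ is $1$-Lipschitz. The descent lemma now gives

$$
\|\nabla e(x)\|^2\le2(1+\|W\|_1)\big(e(x)-\inf e\big)\lesssim\delta^2 .
$$

**Part (b).** Lemma 3.1 with $q=r$, applied to $t\mapsto H(x,y+t\hat v)v$, bounds the bias by $C\ell^r\|v\|\le C\delta\|v\|$. The variance was bounded above. The claim about the average follows from the last inequality in (9).

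**Part (c).** In Case 2, each of the two estimators has bias $\lesssim h^r\le\delta^2/h\le\delta$.

In Case 1, let

$$
\psi(t)=\nabla_yg(x,y+t\hat u)-\nabla_yg(\bar x,y+t\hat u).
$$

The tensor $\partial_y^{p-1}J$ is $1$-Lipschitz in $y$. By (6), $\psi^{(p-1)}$ is therefore $\|x-\bar x\|$-Lipschitz. Differentiation under the integral is valid because $\|J\|\le1$, so Landau–Kolmogorov bounds the intermediate derivatives along the line uniformly.

The function $\psi'(t)=[H(x,y+t\hat u)-H(\bar x,y+t\hat u)]\hat u$ is Lipschitz. Applying Lemma 3.1 to it with $q=p-1$ bounds the bias by

$$
Ch^{p-1}\|x-\bar x\|\le Ch^p/\kappa\le C\delta .
$$

**Part (d).** Assume $u,d\ne0$, since otherwise the estimator and its target both vanish. By (4), averaging over the oracle and $s$ turns the difference in direction $\hat u$ into

$$
Z(y')=\int W(s)H(x,y'+\ell s\hat u)u\,ds .
$$

Let $\psi(t)=\|d\|\int_0^1Z(y+\tau d+t\hat d)\,d\tau$, so that $\psi'(t)=Z(y+d+t\hat d)-Z(y+t\hat d)$. A second use of (4) gives

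$$
\mathbb EQ^\ell=\iint W(s)W(s')\,\phi(\ell s,\ell s')\,ds\,ds',
$$

where

$$
\phi(t,t')=\big[H(x,y+d+t\hat u+t'\hat d)-H(x,y+t\hat u+t'\hat d)\big]u .
$$

The target is $\phi(0,0)$. Since $\partial_y^{r-1}H$ is $1$-Lipschitz in $y$, the derivatives of $\phi$ of order $r-1$ are bounded by $\|d\|$. Apply Lemma 3.1 with $q=r-1$, first in $t$ for each fixed $t'$, and then to $\phi(0,\cdot)$. The bias is

$$
\lesssim\ell^{r-1}\|d\|\le(\delta/\ell)\|d\|\le\|d\|/m .
$$

Without oracle noise, the four-term sum in $Q^\ell$ has norm at most $4\ell^2|ss'|$, because $H$ is $1$-Lipschitz. Hence $\mathbb E\|Q^\ell\|^2\lesssim(1+\sigma^2/\ell^4)\|d\|^2$. By (9), the variance of the average is

$$
\lesssim\frac{\sigma^2\|d\|^2}{\ell^4S}\le\frac\delta\ell\|d\|^2\le\frac{\|d\|^2}{m}.\qquad∎
$$

## Appendix C. Proof of Theorem 3.1

We work with $L=1$. Replacing an infinite order by $\lceil\log(1/\delta)\rceil$ changes the claimed bound by an absolute factor, so we assume that $p$ and $r$ are finite. Put $\theta=c^{1/3}$. Until the final count, no hidden constant depends on $c$.

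By implicit differentiation, $y^*$ is $\kappa$-Lipschitz. The matrix $H^{-1}$ is bounded by $\kappa$ and is $\kappa^2$-Lipschitz. So $\Psi$ is Lipschitz with constant $(1+\kappa)^2\le4\kappa^2$, and $\nabla\varphi$ is $8\kappa^3$-Lipschitz.

**Lemma C.1.** Set $x_{-1}=x_0$. Then $\|y_t-y^*(x_t)\|_{L^2}\le3\delta$ for $t\ge-1$, and $\|y_t-y_{t-1}\|_{L^2}\le7\delta$ for $t\ge0$.

*Proof.* Since $\gamma_y\le1$, an exact gradient step contracts the distance to $y^*(x)$ by the factor $1-\mu\gamma_y$. The noise adds at most $\gamma_y^2\sigma^2$ to the mean square. Hence

$$
\mathbb E\|\operatorname{SGD}(x,y,n)-y^*(x)\|^2\le e^{-\mu\gamma_yn}\|y-y^*(x)\|^2+\delta^2 .
$$

The choice of $K_0$ gives the claim for $t=-1$. Next, $\mu\gamma_yK\ge1/c\ge\log4$ and $\|y^*(x_t)-y^*(x_{t-1})\|\le\kappa\eta=\delta$. By induction, the error at time $t$ is at most $\frac12(3\delta+\delta)+\delta=3\delta$. The second claim follows from the triangle inequality. ∎

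**Lemma C.2.** For fixed inputs, $d=\operatorname{Solve}(x,y,\rho,n)$ satisfies $\|d\|_{L^2}\le\sqrt8\,\kappa\|\rho\|$ and

$$
\|H(x,y)d-\rho\|_{L^2}\lesssim
\begin{cases}(\theta/m)\|\rho\|,&n=K,\\ \kappa\delta\|\rho\|,&n=mK.\end{cases}
$$

*Proof.* Write $D_y^\ell(x,y;d^k)=Hd^k+\beta^k+\xi^k$, where $\beta^k$ is the conditional bias and $\xi^k$ is conditionally centered. By Lemma 3.2(b), $\|\beta^k\|\le C\delta\|d^k\|\le\frac\mu2\|d^k\|$ for small $c$. Since $\gamma_u\le1$, the conditional mean of $d^{k+1}$ has norm at most $(1-\gamma_u\mu/2)\|d^k\|+\gamma_u\|\rho\|$. By convexity, its squared norm is at most

$$
(1-\gamma_u\mu/2)\|d^k\|^2+2\gamma_u\kappa\|\rho\|^2 .
$$

The conditional variance of $d^{k+1}$ is at most $C\gamma_u^2\sigma^2\ell^{-2}\|d^k\|^2$. We fix $c_1$ so that this is at most $(\gamma_u\mu/4)\|d^k\|^2$. Induction gives $\mathbb E\|d^k\|^2\le8\kappa^2\|\rho\|^2$ for all $k$, which proves the first claim.

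Summing the iteration gives

$$
Hd-\rho=-\frac{d^n}{\gamma_un}-\frac1n\sum_{k<n}\xi^k-\frac1n\sum_{k<n}\beta^k .
$$

Let $\nu=\kappa\sigma/(\ell\sqrt n)$. The three terms have $L^2$ norms $\lesssim\nu^2\|\rho\|$, $\nu\|\rho\|$ and $\kappa\delta\|\rho\|$, respectively.

For $n=K$, (9) gives $\nu^2\le c(\kappa h\delta/\ell)^2\le c/m^2$ and $\kappa\delta=\kappa\ell\cdot\delta/\ell\le\theta/m$. For $n=mK$, it gives $\nu^2\le2\kappa^2\delta^2$. ∎

**Lemma C.3.** Let $H\succeq\mu I$, $\|b\|\le\mu$ and $\lambda=1/\max\{1,\|\tilde u\|\}$. Then $\|b-\lambda H\tilde u\|\le2\|b-H\tilde u\|$.

*Proof.* We may assume $\|\tilde u\|>1$. Since $\|H^{-1}b\|\le1$,

$$
1-\lambda\le\|\tilde u\|-1\le\|\tilde u-H^{-1}b\|\le\|b-H\tilde u\|/\mu .
$$

The claim follows from $b-\lambda H\tilde u=\lambda(b-H\tilde u)+(1-\lambda)b$. ∎

*Proof of Theorem 3.1.* Let $H_t=H(x_t,y_t)$ and $b_t=\mu\nabla_yf(x_t,y_t)$. Let $\bar H_t=H(\bar x,y_t)$, where $\bar x$ is the anchor at time $t$. On every run,

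$$
\|u_t\|\le1,\qquad \|H_t-\bar H_t\|\le\|x_t-\bar x\|\le m\eta\le\ell/\kappa . \tag{10}
$$

Define

$$
E_t=\|a_t-\bar H_tu_{t-1}\|_{L^2},\qquad U_t=\|b_t-H_tu_t\|_{L^2},\qquad P_t=\|\rho_t\|_{L^2},
$$

and $P_{<t}=\max_{0\le s<t}P_s$, with $P_{<0}=0$. We apply each lemma conditionally on the history before the estimator in question is drawn.

**Initialization.** The right-hand side given to the first call of Solve is within $\delta$ of $b_{-1}$ in $L^2$. Its $L^2$ norm is therefore at most $2\mu$. Lemmas C.2 and C.3 give $U_{-1}\lesssim\delta$.

**Tracker.** Let $e_t=\rho_t-\bar H_td_t$. By Lemma C.2, $\|e_t\|_{L^2}\lesssim\theta P_t/m$. Step 5 gives

$$
a_t^+-\bar H_tu_t=\lambda_t\big(a_t-\bar H_tu_{t-1}+e_t\big),\qquad 0<\lambda_t\le1 .
$$

If $m$ divides $t$, then $E_t\lesssim\delta$ by Lemma 3.2(b). Otherwise the anchor is unchanged. We then split the error of the increment in Step 2 into its conditional mean and its centered part. Lemmas 3.2(d) and C.1 give

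$$
E_t^2\le\Big(E_{t-1}+\frac{C(\theta P_{t-1}+\delta)}{m}\Big)^2+\frac{C\delta^2}{m}.
$$

For nonnegative numbers, the recursion $z_j^2\le(z_{j-1}+\beta)^2+v$ implies $z_j\le z_0+j\beta+\sqrt{jv}$, by induction on $j$. Fewer than $m$ steps have passed since the last reset, so

$$
E_t\lesssim\delta+\theta P_{<t}. \tag{11}
$$

**Linear system.** By (5), (10) and Lemma 3.2(c),

$$
\rho_t=b_t-H_tu_{t-1}+n_t,\qquad \|n_t\|_{L^2}\le E_t+C\delta .
$$

The pair $(x_t,y_t)$ differs from $(x_{t-1},y_{t-1})$ by at most $8\delta$ in $L^2$. Hence $\|b_t-H_tu_{t-1}\|_{L^2}\le U_{t-1}+C\delta$, and

$$
P_t\le U_{t-1}+E_t+C\delta . \tag{12}
$$

Moreover,

$$
b_t-H_t\tilde u_t=-n_t+e_t+(\bar H_t-H_t)d_t .
$$

By (10) and Lemma C.2, the last term has $L^2$ norm $\lesssim\ell P_t\le\theta P_t$. Lemma C.3 then gives

$$
U_t\lesssim E_t+\delta+\theta P_t . \tag{13}
$$

Substitute (11) and (13) into (12), using $U_{-1}\lesssim\delta$ when $t=0$. This gives $P_t\le C'\delta+C'\theta P_{<t}$ for an absolute constant $C'$. Choose $c$ so that $C'\theta\le1/2$. Induction yields $P_t\le2C'\delta$ for all $t$, and therefore $U_t\lesssim\delta$.

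**Outer loop.** At $(x_t,y_t)$,

$$
\Psi-(\nabla_xf-\kappa Ju_t)=-\kappa JH_t^{-1}(b_t-H_tu_t).
$$

Combining this with Lemma 3.2(a), Lemma C.1 and the Lipschitz bound on $\Psi$, we get

$$
\|\Phi_t-\nabla\varphi(x_t)\|_{L^2}\lesssim\kappa^2U_t+\kappa^2\delta\lesssim c\epsilon .
$$

For any vectors $v$ and $\Phi$, one has $\langle v,\hat\Phi\rangle\ge\|v\|-2\|\Phi-v\|$. Hence

$$
\varphi(x_{t+1})\le\varphi(x_t)-\eta\|\nabla\varphi(x_t)\|+2\eta\|\Phi_t-\nabla\varphi(x_t)\|+4\kappa^3\eta^2 .
$$

Summing and taking expectations gives, for small $c$,

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\varphi(x_t)\|\le\frac{\Delta}{\eta T}+Cc\epsilon\le\epsilon .
$$

**Total complexity.** The constant $c$ is now fixed. Since $\epsilon\le\Delta$, we have $m\le1/\delta\le T$. So the iterations, the resets and the first call of Solve together cost

$$
\mathcal O(TS)=\mathcal O\Big(\frac{\Delta\sigma^2\kappa^7}{\epsilon^4h^2}\Big).
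$$

By (7),

$$
h^{-2}\lesssim\kappa^2+\Gamma^2+(\kappa^2/\epsilon)^{3/r-1}.
$$

Adding the $K_0$ initial calls and undoing the normalization gives the stated bound. ∎

## Appendix D. Proof of Theorem 4.1

We first build a variant of the split chain of Wu et al. (2026), with four bounded derivatives. Fix smooth functions $\beta:\mathbb R\to\mathbb R$ and $\omega,\chi:\mathbb R\to[0,1]$ such that:

- $\beta(t)=t$ for $|t|\le1$, and $\beta(t)=0$ for $|t|\ge2$;
- $\omega(t)=1$ for $|t|\le2$, and $\omega(t)=0$ for $|t|\ge3$;
- $\chi(0)=1$, and $\chi(t)=0$ for $t\ge1$.

For $\xi\in\mathbb R^n$, define

$$
q_i(\xi)=\sum_{k<i}\omega(\xi_k)^2,\qquad B_i(\xi)=-\beta(\xi_i)\chi(q_i(\xi)),\qquad B=\sum_{i=1}^nB_i .
$$

**Lemma D.1.** For $0\le k\le4$, we have $\|\nabla^kB\|\lesssim1$ uniformly in $n$.

*Proof.* Fix $\xi$, and let $i$ be the first index with $|\xi_i|<2$. For $j<i$, the function $\beta$ vanishes to all orders at $\xi_j$. For $j>i$, we have $q_j\ge1$, where $\chi$ vanishes to all orders. So $B$ and $B_i$ have the same value and derivatives at $\xi$. If no such $i$ exists, these all vanish.

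It remains to bound the derivatives of $q_i$ where $q_i\le1$. There, $\|\nabla q_i\|\le2\|\omega'\|_\infty\sqrt{q_i}\lesssim1$. The higher derivatives are diagonal tensors with bounded entries, so their operator norms are bounded. The chain rule finishes the proof. ∎

Next, fix a smooth nondecreasing function $\alpha$ with compactly supported derivative. We require $\alpha=0$ on $[-\frac12,\frac12]$, and $\alpha'(t)\ge1+\sup_{n,\xi}\|\nabla B(\xi)\|$ for $1\le|t|\le3$. Put $A(\xi)=-\sum_i\alpha(\xi_i)$. Two properties follow.

**(P1)** If $|\xi_i|<1/2$ for all $i>k$, then near $\xi$ only the first $k$ terms of $A$ and the first $k+1$ terms of $B$ can be nonzero.

Indeed, near $\xi$ we have $\alpha(\xi_i)=0$ for $i>k$, and $q_i\ge\omega(\xi_{k+1})^2=1$ for $i>k+1$.

**(P2)** If $i$ is the first index with $|\xi_i|<3$, then $\partial_i(A+B)(\xi)\le-1$.

For $|\xi_i|\ge1$ this follows from the choice of $\alpha$. For $|\xi_i|<1$ we have $q_i=0$, so the proof of Lemma D.1 gives $\partial_iB=\partial_iB_i=-1$. Also $\partial_iA\le0$.

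**Hiding the coordinates.** Let $C_0\ge1$ be an absolute constant with $\|\nabla A\|+\|\nabla B\|\le C_0\sqrt n$, and put $R_n=80C_0\sqrt n$. Split the coordinates of $\mathbb R^{nD}$ into $n$ blocks of size $D$. Draw an index $j_i$ uniformly from block $i$, independently for each $i$. Define

$$
\Lambda(x)=\frac{x}{\sqrt{1+\|x\|^2/R_n^2}},\qquad \xi_i(x)=\Lambda(x)_{j_i},
$$

$$
\mathcal A(x)=A(\xi(x))+\frac{\|x\|^2}{80},\qquad \mathcal B(x)=B(\xi(x)).
$$

We have $\|\Lambda\|\le R_n$, $\|\nabla\Lambda\|\le1$, and $\|\nabla^k\Lambda\|\lesssim R_n^{1-k}$ for $k\le4$. Hence $\|\nabla^2\mathcal A\|\lesssim1$, and $\|\nabla^k\mathcal B\|\lesssim1$ for $0\le k\le4$. Also $\mathcal A(0)=\mathcal B(0)=0$ and $\mathcal A\ge-Cn$.

**Lemma D.2.** If $|\xi_n(x)|<3$, then $\|\nabla(\mathcal A+\mathcal B)(x)\|\ge1/2$.

*Proof.* If $\|x\|\ge R_n$, the norm is at least $R_n/40-C_0\sqrt n\ge1$.

Otherwise $s:=(1+\|x\|^2/R_n^2)^{-1/2}\ge1/\sqrt2$, and $\nabla\Lambda=s(I-\Lambda\Lambda^\top/R_n^2)$. Take $i$ as in (P2). Since $x_{j_i}=\xi_i/s$, coordinate $j_i$ of the gradient is at most

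$$
-s+\frac{3C_0\sqrt n}{R_n}+\frac{3}{40s}\le-\frac1{\sqrt2}+\frac3{80}+\frac{3\sqrt2}{40}<-\frac12 .\qquad∎
$$

*Proof of Theorem 4.1.* We use instance (I) for all $(p,r)$, and instance (II) only for $r\in\{1,2\}$. This suffices because $3+3/r\le4$ for $r\ge3$.

We will check that, for small $a$, both instances have $\mu=1/2$ and $L=C_1$, an absolute constant. Multiplying the functions and the oracle by $L/C_1$ then covers every $L$ and every $\kappa\ge\kappa_0:=2C_1$. So assume $L=C_1$, and set $a=10\epsilon$. The starting pair is the origin.

A derivative of $V$ of order $i\le4$ in $v$ and order $k$ in $z$ satisfies

$$
\|\partial_v^i\partial_z^kV\|\lesssim a\,\ell^{1-i}h^{1-k}, \tag{14}
$$

with a constant independent of $k$. In both instances, $f$ is $1$-Lipschitz in $y$, $\|\nabla^2f\|\lesssim a/\ell\le1$, and $\|\nabla V\|\lesssim ah$.

**Instance (I).** Here $\ell=a\le h\le1$. By (14), all second derivatives of $V$ are $\mathcal O(1)$, and so are all third derivatives that involve $z$. Also $\partial_z^2g=1+\mathcal O(a)\ge1/2$. The two Lipschitz constants in Assumption 2.3 are

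$$
\lesssim ah^{-p}\le1\qquad\text{and}\qquad\lesssim a^2h^{-(r+1)}\le1,
$$

by the definition of $\bar p$. If $\bar p=\infty$, then $h=1$ and these bounds hold at every order.

The lower-level solution satisfies $z^*=a^2\cos(z^*/h)\mathcal B(x/a)$. Thus $|z^*|\lesssim a\ell$ and $|z^*|/h\lesssim a$. Implicit differentiation gives

$$
\nabla z^*(x)=\frac{a\cos(z^*/h)\nabla\mathcal B(x/\ell)}{1+\mathcal O(a)}=a\nabla\mathcal B(x/\ell)+\mathcal O(a^2).
$$

**Instance (II).** Here $\|\nabla^kV\|\lesssim a\ell^{2-k}$ for $k\le4$. So $H=I-\nabla^2V=I+\mathcal O(a)$, which gives $\mu\ge1/2$. The Lipschitz constant of $H$ is $\lesssim a/\ell\le1$, and that of $\partial_y^r\nabla_yg$ is $\lesssim a\ell^{-r}=1$. The coupling gradient $x-v$ is affine, so it satisfies Assumption 2.3 for every $p$.

The lower-level solution satisfies $y^*=(x,0)+\nabla V(y^*)$. Thus $\|y^*-(x,0)\|\lesssim a\ell$, and

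$$
\|\nabla^2V(y^*)-\nabla^2V(x,0)\|\lesssim(a/\ell)(a\ell)=a^2 .
$$

It follows that

$$
\frac{\partial y^*}{\partial x}=\big(I-\nabla^2V(y^*)\big)^{-1}\begin{pmatrix}I\\0\end{pmatrix}
=\big(I+\nabla^2V(x,0)+\mathcal O(a^2)\big)\begin{pmatrix}I\\0\end{pmatrix}.
$$

The last row again gives $\nabla z^*(x)=a\nabla\mathcal B(x/\ell)+\mathcal O(a^2)$.

**Gap and gradient.** In both instances $\nabla V(0)=0$, so $y^*(0)=0$ and $\varphi(0)=0$. Also,

$$
\varphi(x)=a\ell\,\mathcal A(x/\ell)+z^*(x)\ge-C_2\,a\ell n
$$

for an absolute constant $C_2$. Take $n=\lfloor\Delta/(C_2a\ell)\rfloor$, which is at least $1$ for small $c_0$. Then the instance belongs to $\mathcal F_{p,r}$. By Lemma D.2,

$$
|\xi_n(x/\ell)|<3\quad\Longrightarrow\quad\|\nabla\varphi(x)\|\ge a/2-Ca^2\ge a/4 . \tag{15}
$$

**Oracle.** The oracle returns $\nabla f$ exactly. In $\nabla g$, it multiplies the term $\nabla V$ by $\zeta/\pi$, where $\zeta$ is a fresh Bernoulli variable with mean

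$$
\pi=C_3a^2h^2/\sigma^2 .
$$

This estimator is unbiased. Its variance is at most $\sup\|\nabla V\|^2/\pi\le\sigma^2$ for a suitable absolute constant $C_3$. For small $c_0$ we have $\pi\le1$.

**Information bound.** Consider an algorithm that makes $N\le n/(4\pi)$ calls, and count its output as query $N+1$. Let $k_t$ be the number of successful coins before query $t$, capped at $n$.

Define a simulated run with the same seed and the same coins. It answers query $t$ using only the first $k_t$ terms of $A$ and the first $\min\{k_t+1,n\}$ terms of $B$. When the coin fails, the reply does not involve $B$. By induction, given the seed and all the coins, simulated query $t$ is a function of $j_1,\dots,j_{k_t}$ alone.

Call simulated query $t$ *bad* if $|\xi_i(x/\ell)|\ge1/2$ for some $i>k_t$. In instance (II), also call it bad if the same holds for $v/\ell$. A vector of norm at most $R_n$ has at most $4R_n^2$ entries of magnitude at least $1/2$. The indices $j_i$ with $i>k_t$ are conditionally uniform in their blocks. Hence each query is bad with probability at most $8R_n^2/D$.

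Take $D\ge32R_n^2(N+1)$. With probability at least $3/4$, no query is bad. On that event, (P1) and induction show that the real and simulated runs coincide.

By Markov's inequality, $\Pr(k_{N+1}=n)\le N\pi/n\le1/4$. So with probability at least $1/2$, the real output satisfies $|\xi_n(x_{\rm out}/\ell)|<1/2$. By (15),

$$
\mathbb E\|\nabla\varphi(x_{\rm out})\|\ge a/8>\epsilon .
$$

This holds on average over the hidden indices, and hence for some fixed choice of them.

Finally,

$$
\frac{n}{4\pi}\gtrsim\frac{\Delta\sigma^2}{a^3\ell h^2}=
\begin{cases}\Delta\sigma^2a^{-4-2/\bar p}&\text{for instance (I)},\\ \Delta\sigma^2a^{-3-3/r}&\text{for instance (II)}.\end{cases}
$$

The larger of the two bounds is at least half their sum, which proves the theorem. ∎
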